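# Private Authentication with Correlated Noise Has Uncomputable Key-Leakage-Storage-Cost Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Secret-key agreement with a hidden identifier is studied under privacy-leakage, storage, and action-cost constraints when the encoder and decoder measurement noises are correlated. Günlü, Schaefer, and Poor gave a single-letter inner bound for this problem, and an outer bound for a class of conditionally less-noisy channels. It is shown that no computable formula describes the rate regions in general. When the finite alphabets and the rational probabilities are part of the input, no algorithm approximates the generated-secret or chosen-secret region to within any fixed number of bits. This holds even without actions and without a storage constraint. The proof is a reduction from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky, and Vidick. It follows that the known inner bound, and its extension to any fixed blocklength, can miss the regions by arbitrarily many bits. An explicit family of sources is given in which two-letter coding already has an unbounded gain over the known inner bound. A single-letter outer bound that holds for all measurement channels, and implies the earlier outer bound, is also derived.

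## I. Introduction

A device can avoid storing a secret key by rebuilding it from a biometric identifier or a physical unclonable function (PUF). Two measurements of an identifier rarely agree, so the encoder publishes *helper data* at enrollment. The helper data should be short, should hide the key, and should reveal little about the identifier, which cannot be replaced.

The underlying source model is that of [1], [2]. Single-letter regions are known with a storage constraint [3], with a privacy constraint [4], [5], for hidden identifiers [6], and with eavesdropper side information and cost-constrained measurement actions [7]. The results for hidden identifiers assume that the encoder's measurement noise is independent of the later measurement noise. Correlated noise was introduced in [8].

Günlü, Schaefer, and Poor [9] combined all of these features; see also [10]. They proved an inner bound for every channel and an outer bound under two conditionally less-noisy (CLN) conditions. The bounds differ in the privacy-leakage rate, and [9] suggests a third auxiliary random variable as a way to handle the remaining multi-letter terms. A similar gap appears in privacy-constrained remote source coding [11].

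We show that no computable expression closes the gap for all sources. From a Turing machine we build a finite memoryless source whose best key rate, at a specified privacy leakage, reveals whether the machine halts. The margin can be any prescribed number of bits. The alphabets depend on the machine and on the margin. We also remove both CLN conditions from the outer bound of [9].

Gains from multi-letter coding are known for broadcast channels [12], [13]. Algorithmic impossibility results are known for channels with memory [14] and for network coding [15]. More recent ones concern Gaussian networks [16] and, in work of Peng reported in [16], relay and interference channels. Our starting point is the theorem on subgroup tests in [17], [18], which builds on MIP\* = RE [19]. The same starting point was used in [20] for quantum capacity. The task here is to embed such a test in a model with one encoder, one decoder, one eavesdropper, and one public message.

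Section II defines the problem. Sections III and IV state the uncomputability theorem and the outer bounds. Section V introduces the sources that we use and gives an explicit example. Sections VI and VII contain the proofs, and Section VIII concludes.

## II. Problem Definitions

All alphabets are finite, logarithms are binary, and $[n]=\{1,\dots,n\}$. The identifier $X^n$ and the encoder measurement $\widetilde X^n$ are i.i.d. according to $P_XP_{\widetilde X|X}$. In the *generated-secret (GS)* model, the encoder maps $\widetilde X^n$ to helper data $W$ and a key $S$. In the *chosen-secret (CS)* model, $S$ is independent of $(X^n,\widetilde X^n)$, and the encoder maps $(\widetilde X^n,S)$ to $W$.

The action sequence $A^n$ is a function of $W$. A memoryless channel $P_{YZ|X\widetilde XA}$ gives $Y^n$ to the decoder and $Z^n$ to the eavesdropper. The decoder computes $\hat S$ from $(W,Y^n)$. Our converses allow randomized encoders, and our codes are deterministic.

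**Definition 1** ([9]). A tuple $(R_{\rm s},R_\ell,R_{\rm w},C)$ is *achievable* if for every $\delta>0$ there is a code of some length $n$ and key rate $R_{\rm s}=\frac1n\log|\mathcal S|$ such that
$$
\begin{gathered}
\Pr[\hat S\ne S]\le\delta,\qquad I(S;W,Z^n)\le\delta,\qquad \tfrac1nH(S)\ge R_{\rm s}-\delta,\\
\tfrac1nI(X^n;W,Z^n)\le R_\ell+\delta,\qquad \tfrac1n\log|\mathcal W|\le R_{\rm w}+\delta,\qquad \tfrac1n\textstyle\sum_i\mathbb E\,\Gamma(A_i)\le C+\delta,
\end{gathered}\tag{1}
$$
where $\Gamma$ is the cost function. The regions $\mathcal R_{\rm gs}$ and $\mathcal R_{\rm cs}$ are the closures of the sets of achievable tuples. ◊

A *source without actions* has $|\mathcal A|=1$ and $\Gamma=0$. It is simply a joint distribution of $(X,\widetilde X,Y,Z)$.

For a distribution of the form
$$P_XP_{\widetilde X|X}P_{A|\widetilde X}P_{YZ|X\widetilde XA}P_{V|\widetilde XA}P_{U|V},\tag{2}$$
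define
$$R_{\rm k}=I(V;Y|A,U)-I(V;Z|A,U),\qquad R_{\rm h}=I(\widetilde X;A)+I(V;\widetilde X|A,Y).$$
By the chain rule, the three leakage terms of [9] are
$$
\begin{aligned}
R_{\ell,1}&=I(X;A,V,Z)-I(V;Y|A)+I(V;Z|A),\\
R_{\ell,2}&=I(X;A,V,Z)-R_{\rm k},\\
R_{\ell,3}&=I(X;A,U,Z).
\end{aligned}
$$
Put $\chi=0$ for the GS model and $\chi=1$ for the CS model. The inner bound of [9, Theorem 1] is the union over (2) of the tuples with
$$0\le R_{\rm s}\le R_{\rm k},\quad R_\ell\ge\max\{R_{\ell,1},R_{\ell,2},R_{\ell,3}\},\quad R_{\rm w}\ge R_{\rm h}+\chi R_{\rm k},\quad C\ge\mathbb E\,\Gamma(A).\tag{3}$$

We use two standard facts [21]. By secrecy and Fano's inequality, a code satisfying (1) has
$$H(S)\le I(S;Y^n|W)-I(S;Z^n|W)+n\,o(1),\tag{4}$$
where $o(1)$ vanishes with $\delta$. Csiszár's sum identity gives, for any $M$ and any sequences $Y^n,Z^n$,
$$H(Y^n|M)-H(Z^n|M)=\sum_{i=1}^n\big[H(Y_i|M,Z^{i-1},Y_{i+1}^n)-H(Z_i|M,Z^{i-1},Y_{i+1}^n)\big].\tag{5}$$

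## III. Uncomputability of the Rate Regions

The following is our main result. Its full proof is in Section VI.

**Theorem 1** (Uncomputability for GS and CS Models). *There is an algorithm that takes a Turing machine $\mathsf M$ and a positive integer $D$. It outputs a source without actions, with finite alphabets and rational probabilities, and rational numbers $R_{\rm s}^*,R_\ell^*,R_{\rm w}^*$ with the following properties.*

1. *If $\mathsf M$ halts, then $(R_{\rm s}^*,R_\ell^*,R_{\rm w}^*,0)\in\mathcal R_{\rm gs}\cap\mathcal R_{\rm cs}$.*
2. *If $\mathsf M$ does not halt, then no tuple in $\mathcal R_{\rm gs}\cup\mathcal R_{\rm cs}$ has both $R_{\rm s}\ge R_{\rm s}^*-D$ and $R_\ell\le R_\ell^*+D$, whatever its storage rate.*

*Proof Outline:* Each source letter contains several bit strings, called cells. The encoder can raise the key rate at almost no privacy cost by pairing cells across letters and publishing the sum of each pair. We show that every code that does about as well, linear or not, determines such a pairing of most cells. A pairing is a graph on the letters. The decoder's channel is designed so that the gain is lost if this graph contains many copies of certain forbidden patterns. Whether the patterns can be avoided encodes the halting problem. ∎

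Call a bound *computable* if an algorithm, given a rational source and a rational tuple, approximates the max-norm distance from the tuple to the bound to any requested accuracy. This covers any finite-letter formula that can be evaluated by a grid search over distributions on alphabets of computable size. An example is (3) applied to blocks of any fixed or computably chosen length, since the support lemma bounds $|\mathcal U|$ and $|\mathcal V|$.

**Corollary 1.** *Fix a computable inner or outer bound for $\mathcal R_{\rm gs}$ or $\mathcal R_{\rm cs}$, and a positive integer $D$. For some source without actions, the Hausdorff distance between the bound and the region exceeds $D$ bits.*

*Proof:* Otherwise the distance from a tuple to the region could be computed to within $D+1$. Theorem 1 with margin $2D+3$ would then decide the halting problem. ∎

**Remark 1.** Both the noise correlation and the privacy constraint are needed, since the regions without actions are single-letter if either is removed [3], [7]. Theorem 1 makes no claim about alphabets of fixed size, or about special families such as binary symmetric measurements.

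## IV. Outer Bounds

Although no computable outer bound is always tight, one of the three leakage terms in (3) gives a converse for every channel. The full proof is in Section VII.

**Theorem 2** (Outer Bounds for GS and CS Models). *For every source, measurement channel, and cost function, $\mathcal R_{\rm gs}$ (with $\chi=0$) and $\mathcal R_{\rm cs}$ (with $\chi=1$) lie in the closure of the union over (2) of the tuples with*
$$0\le R_{\rm s}\le R_{\rm k},\qquad R_\ell\ge R_{\ell,2},\qquad R_{\rm w}\ge R_{\rm h}+\chi R_{\rm k},\qquad C\ge\mathbb E\,\Gamma(A).\tag{6}$$

*Proof Outline:* We treat one supporting hyperplane at a time. The variable $V$ includes an erased copy of the past identifier symbols, with an erasure probability set by the hyperplane. ∎

**Remark 2.** The term $R_{\ell,2}$ exceeds the leakage term of [9, Theorem 2] by $I(V;Z|A,X)-I(V;Y|A,X)$. This is nonnegative under the second CLN condition assumed there. Thus Theorem 2 implies that outer bound and needs neither CLN condition.

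## V. Example

We first define the class of sources used both here and in Theorem 1. A *cell* is a string of $m$ bits. A *probe* has a nonempty set of cells as its *support*, and a *length* $t$ such that $tm$ is an integer. Its output consists of a uniformly random function from the contents of the support to $\{0,1\}^{tm}$, together with the value of that function. Different probes use independent functions.

**Definition 2.** A *probe source* has $d$ cells per letter, a parameter $\eta>0$, cell weights $\omega_i\in[\eta,1-\eta]$, a probability $q\in(0,1)$, and an integer $b\ge\max\{3,q^{-d}\}$. One letter is generated as follows, with all random choices independent.

- $\widetilde X$ consists of $b$ uniform strings of $dm$ bits, called *shares*. Their modulo-2 sum $E$ is cut into the $d$ cells.
- $X$ consists of the outputs of one probe of length $\omega_i-\eta$ on each cell $i$.
- A set $J$ contains each cell independently with probability $q$. The observation $Z$ consists of $J$ and, for each $i\notin J$, the $i$th component of $X$ and the output of a further probe of length $2\eta$ on cell $i$.
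- $Y=(Y',Y'')$. Here $Y'$ consists of a list of probes, drawn from a specified distribution with finite support, and their outputs. The part $Y''$ consists of a uniform index in $[b]$ and all shares except the one with that index. ◊

Consider $n$ letters. Let $\Omega$ be the set of their $N=dn$ cells, and let $E_T$ denote the contents of $T\subseteq\Omega$. Let $\mathsf y,\mathsf z,\mathsf t$ be the random lists of probes seen in $Y'^n$, $Z^n$, and $(X^n,Z^n)$, respectively. For a list $\mathsf p$, let $\mathsf p[T]$ be the total length of the probes whose supports lie in $T$.

For a set function $h$ on $\Omega$, define
$$r_h(\mathsf p)=\mathbb E_{\mathsf p}\max_{T\subseteq\Omega}\big(\mathsf p[T]-h(T)\big),$$
$$\operatorname{gain}(h)=r_h(\mathsf z)-r_h(\mathsf y),\qquad \operatorname{leak}(h)=r_h(\mathsf t)-r_h(\mathsf z)\ge0.$$
If $U$ is generated from $\widetilde X^n$, its *profile* is the random set function
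$$h(T)=-\tfrac1m\log P_{E_T|U}(E_T|U).$$
Finally, put $\Lambda=(b-1)dm+\frac mn\mathbb E(\mathsf y[\Omega]-\mathsf z[\Omega])$, which does not depend on $n$. The next lemma is proved in Section VI-A.

**Lemma 1.** *Consider a probe source.*

*(a) For each tuple in $\mathcal R_{\rm gs}\cup\mathcal R_{\rm cs}$, there are $n$ and $U$ whose profile satisfies*
$$R_{\rm s}\le\Lambda+\tfrac mn\mathbb E\operatorname{gain}(h)+3d,\qquad R_\ell\ge I(X;Z)+\tfrac mn\mathbb E\operatorname{leak}(h)-5d.$$
*For tuples in the inner bound (3), one can take $n=1$.*

*(b) If $U$ is a function of $E^n$, then both regions contain all tuples with $R_{\rm w}\ge(b+1)dm$, $C\ge0$, and*
$$0\le R_{\rm s}\le\Lambda+\tfrac mn\mathbb E\operatorname{gain}(h)-2d,\qquad R_\ell\ge I(X;Z)+\tfrac mn\mathbb E\operatorname{leak}(h)+4d.$$

Now take $d=1$, $\omega_1=\frac12$, $\eta=\frac16$, $q=\frac13$, $b=3$, and $m$ divisible by 3. Let $Y'$ contain one probe of length 1 with probability $\frac13$, and no probe otherwise. Then $\Lambda=17m/9$. Fix $R_\ell=I(X;Z)+4$.

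For $n=1$, a profile is a single number $h\ge0$, and
$$\operatorname{gain}(h)=\tfrac23(\tfrac23-h)^+-\tfrac13(1-h)^+\le\tfrac13(\tfrac13-h)^+=\operatorname{leak}(h).$$
By Lemma 1(a), every choice of auxiliary variables in (3) has $R_{\rm s}\le17m/9+12$.

For $n=2$, let $U$ be the sum of the two cells. Then $h(T)=1$ for nonempty $T$, so $r_h(\mathsf z)=r_h(\mathsf t)=\frac4{27}$ and $r_h(\mathsf y)=\frac19$. By Lemma 1(b), the key rate $17m/9+m/54-2$ is achievable. Thus (3) loses at least $m/54-14$ key bits per source symbol. This conclusion uses no undecidability result.

## VI. Proof of Theorem 1

### A. Proof of Lemma 1

We start with the collision estimate familiar from privacy amplification. Fix a value of $U$, let $\mu$ be the conditional law of $E^n$, and fix a list $\mathsf p$ with random functions $\Theta$. Let $\rho(e)$ be the value of $\max_T(\mathsf p[T]-h(T))$ when $E^n=e$.

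A string that agrees with $e$ exactly on the cells of $T$ collides with $e$ under $\Theta$ with probability $2^{-m(\mathsf p[\Omega]-\mathsf p[T])}$. Such strings have total mass at most $2^{-mh(T)}$. Hence
$$\mathbb E_\Theta\,\mu\{e':\Theta(e')=\Theta(e)\}\le2^{N-m(\mathsf p[\Omega]-\rho(e))},$$
and Jensen's inequality gives $H(\Theta(E^n)|\Theta)\ge m(\mathsf p[\Omega]-\mathbb E\rho)-N$.

Conversely, choose a maximizing $T$ as a function of $E^n$. Comparing the law of $(T,E_T)$ with the distribution $2^{-N}\mu(e_T)$ gives $H(T,E_T)\le N+m\mathbb Eh(T)$. The probes not supported in $T$ add at most $m\mathbb E(\mathsf p[\Omega]-\mathsf p[T])$ bits. So $H(\Theta(E^n)|\Theta)\le m(\mathsf p[\Omega]-\mathbb E\rho)+N$.

Average over $U$ and the list, and write $\pm x$ for an error of absolute value at most $x$. The observation $O$ associated with $\mathsf p\in\{\mathsf y,\mathsf z,\mathsf t\}$ satisfies
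$$I(E^n;O|U)=m\,\mathbb E\mathsf p[\Omega]-m\,\mathbb Er_h(\mathsf p)\pm N.$$
For constant $U$ we have $h(T)=|T|$ and $r_h(\mathsf z)=r_h(\mathsf t)=0$. Since $I(U;O)=I(E^n;O)-I(E^n;O|U)$, we obtain
$$I(U;X^n|Z^n)=m\,\mathbb E\operatorname{leak}(h)\pm4N,\tag{7}$$
$$\Delta(U):=n(b-1)dm+I(E^n;Y'^n|U)-I(E^n;Z^n|U)=n\Lambda+m\,\mathbb E\operatorname{gain}(h)\pm2N.\tag{8}$$
The shares in $Y''^n$ consist of $n(b-1)dm$ uniform bits independent of $E^n$. Therefore
$$I(\widetilde X^n;Y^n|U)-I(\widetilde X^n;Z^n|U)\le\Delta(U),\tag{9}$$
with equality if $U$ is a function of $E^n$.

*Part (a):* For every distribution of $\widetilde X$, we have
$$I(\widetilde X;Y)\ge I(\widetilde X;Y'')\overset{(a)}{\ge}\big(1-\tfrac1b\big)H(\widetilde X)\overset{(b)}{\ge}I(\widetilde X;Z),$$
where $(a)$ is Han's inequality and $(b)$ holds because $J$ contains all $d$ cells with probability at least $1/b$. So $Y$ is more capable than $Z$ in the sense of [22]. By (5), $I(\widetilde X^n;Y^n|M)\ge I(\widetilde X^n;Z^n|M)$ for every $M$ generated from $\widetilde X^n$. With $M=(W,S)$, this gives
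$$I(S;Y^n|W)-I(S;Z^n|W)\le I(\widetilde X^n;Y^n|W)-I(\widetilde X^n;Z^n|W)\le\Delta(W).$$
Also $I(X^n;W,Z^n)=nI(X;Z)+I(W;X^n|Z^n)$. Take $U=W$ for a code whose total slack in (1), (4), and the closure is below one bit per letter. Then (7) and (8) prove the claim. For tuples in (3), the same argument gives $R_{\rm k}\le\Delta(U)$ with $n=1$, and we use $R_\ell\ge R_{\ell,3}$.

*Part (b):* Code over many blocks of $n$ letters. Publish the values of $U$ and a random bin index $W'$ of the encoder's observation, at a rate just above $H(\widetilde X^n|U,Y^n)$ per block. The decoder recovers that observation by the Slepian–Wolf theorem. Let the key be a second bin index, so that the two rates add to just below $H(\widetilde X^n|U,Z^n)$. By equality in (9), the key rate approaches $\Delta(U)$ per block.

A random bin index whose rate is below the conditional entropy given some side information is uniform and independent of that side information, up to an exponentially small error [21, Ch. 17]. This gives uniformity and strong secrecy. Since
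$$H(\widetilde X^n|U,Y^n)\le ndm<n(b-1)dm\le H(\widetilde X^n|U,X^n,Z^n),$$
it also shows that $W'$ adds negligible privacy leakage. The leakage per block is thus $I(X^n;U,Z^n)$.

For the CS model, use the generated key as a one-time pad for a uniform chosen key. This adds no privacy leakage. In both models the storage is at most $(b+1)dm$ bits per letter. Now apply (7) and (8). ∎

### B. Forbidden Patterns

We use the following consequence of [17, Theorems 7.3 and 7.4] and [18, Theorem 2.31]; see also [20, Proposition 2]. We have merged the challenges of the subgroup test into their conjunction. This preserves perfect strategies and can only increase the rejection probability.

**Fact 1.** *From a Turing machine $\mathsf M$ one can compute a finite set $\Sigma$, a finite subset $\mathcal K$ of the free group on $\Sigma$, a family of "accepted" subsets of $\mathcal K$, and a rational $\lambda>0$ with the following property. For an action of the free group on $[n]$, call $v$ good if $\{w\in\mathcal K:w\cdot v=v\}$ is accepted. If $\mathsf M$ halts, then some finite action has only good points. Otherwise, every action on every $[n]$ has at least $\lambda n$ points that are not good.*

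Consider a finite set of *colors*, each of level 1 or 2. A *wiring* of size $n$ assigns a permutation $\phi_a$ of $[n]$ to each color $a$. It is a directed graph on the *sites* $[n]\times\{0,1,2\}$, whose second coordinate is the *layer*. A color $a$ of level $j$ has edges from $(v,j-1)$ to $(\phi_a(v),j)$.

A *pattern* is a finite directed multigraph, layered and colored in the same way, such that:

- no color occurs twice;
- exactly one vertex, the *root*, is in layer 0, and it has an edge;
- every other vertex has an incoming edge.

A *copy* of a pattern is an injective map of its vertices to sites that preserves layers and colored edges.

**Lemma 2.** *From $\mathsf M$ one can compute a finite family $\mathcal H$ of patterns and a rational $\lambda>0$ with the following property. If $\mathsf M$ halts, some wiring has no copy of a member of $\mathcal H$. Otherwise, every wiring of size $n$ has at least $\lambda n$ copies.*

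*Proof:* Enlarge $\mathcal K$ to a ball of positive radius, ignoring the new words when deciding acceptance. The level-1 colors are the elements of $\mathcal K$. The level-2 colors are a separate copy of $\Sigma$ and a symbol $*$. Write $\phi_w$ and $\psi_s$ for the permutations of the two levels. The family $\mathcal H$ has two kinds of patterns.

1. For $s\in\Sigma$ and $w,sw\in\mathcal K$, take two paths from the root, colored $(w,s)$ and $(sw,*)$, with distinct endpoints. Include one pattern with distinct middle vertices and one with a common middle vertex.
2. For each partition of $\mathcal K$ in which the class of the identity is not accepted, take one layer-1 vertex per class. Join the root to the class of $w$ by an edge of color $w$, for each $w\in\mathcal K$.

Given an action with only good points, let $\phi_w$ and $\psi_s$ act as $w$ and $s$, and let $\psi_*$ be the identity. This wiring has no copies.

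Conversely, given a wiring, let $s$ act as $\psi_*^{-1}\psi_s$. Suppose $(v,0)$ is not the root of any copy. The first kind of pattern gives $\phi_{sw}(v)=s\cdot\phi_w(v)$ whenever $w,sw\in\mathcal K$. By induction on word length, $\phi_w(v)=w\cdot\phi_1(v)$ for all $w\in\mathcal K$. The second kind then shows that $\phi_1(v)$ is good. Fact 1 completes the proof. ∎

### C. The Source

Number the colors $1,\dots,c$ and let $d=2c$. Letter $v$ has the three sites $(v,0),(v,1),(v,2)$. For each color $a$ of level $j$, it has

- a *tail* cell of weight $\frac12+\frac a{4c}$ at $(v,j-1)$, and
- a *head* cell of weight $\frac12-\frac a{4c}$ at $(v,j)$.

We identify an edge of a wiring with its tail and head cells. Two weights sum to 1 exactly when they belong to a tail and a head of the same color. Any other sum differs from 1 by at least $1/(4c)$.

List the non-root vertices of all patterns as $\nu_1,\dots,\nu_{\beta-1}$, and put $L=\beta^\beta$. Give $\nu_j$ the *order* $\alpha(\nu_j)=\beta^{\beta-1}+\beta^{j-1}$. Give each root the positive order that makes the total order of its pattern equal to $L$. A multiset of non-roots with total order below $L$ has fewer than $\beta$ members. It is therefore determined by the base-$\beta$ digits of its total order.

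Let $K$ be a large multiple of 3, and set
$$k=K^2,\qquad q=4^{-k},\qquad p=q^2,\qquad \epsilon=p^L,\qquad \eta=q\epsilon,\qquad b=q^{-d}.$$
The list $\mathsf y$ results from the following independent choices.

- Each cell is *marked* with probability $\epsilon$. A marked cell gets a probe of length 1, to which we assign order $L$.
- Each site selects at most one pattern vertex of its own layer, selecting $\nu$ with probability $p^{\alpha(\nu)}$. This creates a probe of order $\alpha(\nu)$. Its support consists of the $\deg\nu$ cells at the site that have the colors of the edges at $\nu$. Its length is
$$\frac{\deg\nu}{2}+\frac{\alpha(\nu)-(L-1)\mathbf 1[\nu\text{ is a root}]}{2L}.\tag{10}$$

This defines a probe source, with $m$ to be chosen last. Below, all constants in $O(\cdot)$, and all thresholds for $K$ to be large enough, are computable from $\mathcal H$. They do not depend on $K$, $m$, or $n$.

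### D. From a Wiring to a Code

**Lemma 3.** *Suppose a wiring has no copies. Let $U$ list the modulo-2 sums of the two cells of each edge. Its profile satisfies $\operatorname{leak}(h)=0$ and $\operatorname{gain}(h)\ge(1-O(q))\eta N$.*

*Proof:* Here $h(T)$ is the number of edges that meet $T$. For both $\mathsf z$ and $\mathsf t$, an edge contributes $2\eta$ to the maximum if neither of its cells is in $J$, and zero otherwise. So $r_h(\mathsf z)=r_h(\mathsf t)=(1-q)^2\eta N$.

Define the *excess* of a set of probes from $\mathsf y$ as its total length minus the number of edges it meets. Then $\max_T(\mathsf y[T]-h(T))$ is at most the largest excess. We claim that a set of total order $\alpha\le L$ has no positive excess.

If the set contains the probe of a marked cell, it contains nothing else, and its excess is zero. Otherwise its probes are at distinct sites. By (10), its excess is
$$\frac{\alpha-(L-1)\cdot\#\{\text{roots}\}}{2L}-\frac12\#\{\text{edges with exactly one cell covered}\}.$$
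Suppose this is positive. Then every edge met is fully covered. Following incoming edges backwards, we find a root. Positivity now forces exactly one root and $\alpha=L$.

By the choice of orders, the other probes correspond to the non-roots of that root's pattern, each taken once. Each color of the pattern is then covered in just one tail and one head, and these must form an edge. This is a copy, which is a contradiction.

Call two probes adjacent if they meet a common edge. Excess is additive over connected components. A probe in a component of order above $L$ lies in a connected set of at most $L+1$ probes with order above $L$. There are $O(N)$ possible sets of this kind, and each is present with probability at most $p^{L+1}$. Hence $r_h(\mathsf y)=O(p^{L+1}N)=O(q\eta N)$. ∎

### E. From a Code to a Wiring

We use the theorem of Friedgut, Kalai, and Naor [23] in its biased form; see [24].

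**Fact 2.** *Let $f$ be a $\{0,1\}$-valued function of independent Bernoulli$(1/3)$ bits, with Fourier weight $\mathsf w$ above level one. Then $f$ differs from some $\{0,1\}$-valued function of one coordinate with probability $O(\mathsf w)$, where the constant is absolute.*

**Lemma 4.** *Let $h$ be a nondecreasing set function with $h(\emptyset)=0$ and*
$$h(T\cup T')+h(T\cap T')\le h(T)+h(T')+\xi\quad\text{for all }T,T'\subseteq\Omega.\tag{11}$$
*If $\operatorname{leak}(h)+\xi\le q^2\eta N$ and $\operatorname{gain}(h)\ge(1-1/k)\eta N$, then some wiring of size $n$ has $O(n/K)$ copies.*

Step 3 below is in the spirit of the area theorem for erasure channels [25]. Step 4 adapts the spectral stability argument for intersecting families [26].

*Proof:* Define
$$z(T)=\sum_{i\in T}(\omega_i+\eta),\qquad \sigma(T)=z(T)-h(T),\qquad g(B)=\max_{T\subseteq B}\sigma(T),$$
and fix a maximizer $T(B)$ for each $B$. The function $g$ is nonnegative and nondecreasing. By (11), both $\sigma$ and $g$ are supermodular up to an additive error $\xi$.

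**Step 1: Removing a cell costs at most about $2\eta$.** Write $\bar J=\Omega\setminus J$. Since $h$ is nondecreasing, $r_h(\mathsf z)=\mathbb Eg(\bar J)$. Also $\mathsf t[T]=z(T)-2\eta|T\cap J|$. For a fixed set $B$, the choice $T=T(\bar J\cup B)$ therefore gives
$$\mathbb E\big[g(\bar J\cup B)-g(\bar J)\big]\le2q\eta|B|+\operatorname{leak}(h).\tag{12}$$

Assign the cells of $B$ independently and uniformly to $1/q$ parts. Removing any one part from $\bar J\cup B$ leaves a set distributed as $\bar J$. By supermodularity, the loss in $g$ from removing all parts is at most the sum of the separate losses plus $\xi/q$. Thus
$$\mathbb E\big[g(\bar J\cup B)-g(\bar J\setminus B)\big]\le2\eta|B|+q\eta N.$$
Taking $B=\Omega$ in (12) gives $\mathbb Eg(\bar J)\ge g(\Omega)-3q\eta N$. By monotonicity, we conclude that
$$g(\Omega\setminus B)\ge g(\Omega)-2\eta|B|-4q\eta N\quad\text{for all }B.\tag{13}$$
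The case $B=\Omega$ and the assumption on the gain give
$$(1-1/k)\eta N\le g(\Omega)\le3\eta N,\qquad r_h(\mathsf y)\le3\eta N.\tag{14}$$
For $B'\subseteq B$, apply supermodularity of $g$ to $T(B)$ and $\Omega\setminus(T(B)\setminus B')$. Their union is $\Omega$ and their intersection lies in $B'$. So (13) yields
$$g(B)-g(B')\le2\eta\,|T(B)\setminus B'|+5q\eta N.\tag{15}$$

**Step 2: Intersections of tight sets.** Call $T$ *tight* if $\sigma(T)\ge0$. Every $T(B)$ is tight. By (11) and (14),
$$\sigma(T\cap T')\ge\sigma(T)+\sigma(T')-4\eta N.$$
So an intersection of at most $j$ tight sets has $\sigma\ge-4j\eta N$. Let $T$ be a random intersection of this kind, which may depend on $\mathsf y$ arbitrarily. Then
$$\mathbb E\big(\mathsf y[T]-z(T)\big)\le r_h(\mathsf y)+4j\eta N\le7jq\epsilon N.\tag{16}$$
Since $\omega_i+\eta\le\frac45$, it follows that
$$\mathbb E|T|\le35jq\epsilon N\quad\text{if $T$ contains only marked cells.}\tag{17}$$

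**Step 3: The growth of $g$ on random sets.** Fix $G\subseteq\Omega$. Let $G_t$ contain each cell of $G$ independently with probability $t$, and put
$$\bar g(t)=\mathbb Eg(G_t),\qquad u_i(t)=\Pr[i\in T(G_t)\mid i\in G_t].$$

For $\epsilon\le t<1$ with $tj$ an integer, define the *$(j,t)$-coupling* $B_1,\dots,B_j\subseteq G$ independently over cells as follows. A marked cell is put in all $j$ sets. With probability $(t-\epsilon)/(t(1-\epsilon))$, an unmarked cell is put in $tj$ uniformly chosen sets. Otherwise it is put in none.

Each $B_l$ is distributed as $G_t$. Given that $i$ is marked, $B_l$ is distributed as $G_t$ conditioned on containing $i$. Any $tj+1$ of the sets have only marked cells in common.

Take $j=k$ and $t\in\{1/k,\dots,(k-1)/k\}$. Let $T^+$ be the set of cells lying in more than $tk$ of the sets $T(B_l)$. By (17), $\mathbb E|T^+|\le2^k\cdot35kq\epsilon N$. Counting the sets $T(B_l)$ that contain a marked cell $i$ gives $k\epsilon u_i(t)\le tk\epsilon+k\Pr[i\in T^+]$. Hence
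$$\sum_{i\in G}(u_i(t)-t)^+=O(N/k).\tag{18}$$
This holds trivially for $t=1$ as well.

Coupling $G_s\subseteq G_t$ in (15) gives
$$\bar g(t)-\bar g(s)\le2\eta(t-s)\sum_{i\in G}u_i(t)+5q\eta N.\tag{19}$$
Sum (19) over steps of size $1/k$ and use (18). For multiples $s<t$ of $1/k$, we obtain
$$\bar g(t)-\bar g(s)\le\eta(t^2-s^2)|G|+O(\eta N/k).\tag{20}$$

We use this twice. First take $G=T(\Omega\setminus B)$, $s=0$, and $t=1$. With (13) and (14), this gives
$$|T(\Omega\setminus B)|\ge N-2|B|-O(N/k)\quad\text{for all }B.\tag{21}$$
From now on take $G=\Omega$. Applying (20) on $[0,t]$ and $[t,1]$ and using (14), we get $\bar g(t)=\eta N(t^2+O(1/k))$ at all multiples of $1/k$. Then (19) with $t=\frac23$ and $s=\frac23-\frac1K$ gives $\sum_iu_i(\frac23)\ge\frac23N-O(N/K)$. Together with (18), this yields
$$\sum_i\big|u_i(\tfrac23)-\tfrac23\big|=O(N/K).\tag{22}$$

**Step 4: Most cells depend on a single partner.** Let $B=\Omega_{2/3}$, conditioned on $i\in B$. Regard $f_i(B)=\mathbf 1[i\notin T(B)]$ as a function of the Bernoulli$(1/3)$ bits $\mathbf 1[i'\notin B]$, $i'\ne i$. Its mean is $\mu_i=1-u_i(\frac23)$. Let $\mathsf w_i$ be its Fourier weight above level one.

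Use the $(3,\frac23)$-coupling, conditioned on $i$ being marked. Let $F=f_i(B_1)+f_i(B_2)+f_i(B_3)$ and $\zeta_i=\Pr[F=0]$. By (17), $\sum_i\zeta_i\le105qN$. The inequality $\binom F2\le\frac32(F-1+\mathbf 1[F=0])$ gives
$$\mathbb E\big[f_i(B_1)f_i(B_2)\big]\le\tfrac12(3\mu_i-1+\zeta_i).$$

Any other cell is missing from both $B_1$ and $B_2$ with probability $\epsilon/2$. Its two bits therefore have correlation $\tau=-\frac12+\frac94\epsilon\in[-\frac12,0]$. The Fourier expansion gives
$$\mathbb E\big[f_i(B_1)f_i(B_2)\big]=\sum_I\hat f_i(I)^2\tau^{|I|}\ge\mu_i^2-\tfrac12(\mu_i-\mu_i^2-\mathsf w_i)-\tfrac18\mathsf w_i=\tfrac{\mu_i}2(3\mu_i-1)+\tfrac38\mathsf w_i.$$
Thus $\mathsf w_i=O(|\mu_i-\frac13|+\zeta_i)$.

Apply Fact 2. A Boolean function of one bit is either that bit or has mean at distance at least $\frac13$ from $\frac13$. In the second case $|\mu_i-\frac13|+\zeta_i$ is bounded below by a positive constant. So in either case there is a cell $\pi(i)\ne i$ for which
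$$\mathrm{err}_i:=\Pr\big[\mathbf 1[i\in T(B)]\ne\mathbf 1[\pi(i)\in B]\ \big|\ i\in B\big]=O\big(|\mu_i-\tfrac13|+\zeta_i\big).$$
By (22),
$$\sum_i\mathrm{err}_i=O(N/K).\tag{23}$$

**Step 5: Most partners are mutual.** Let $T_0$ be any tight set. Build $B_1,B_2,B_3$ by the $(3,\frac23)$-coupling inside $T_0$. Outside $T_0$, let all three equal one independent random set of density $\frac23$.

The set $T_0\cap T(B_1)\cap T(B_2)\cap T(B_3)$ contains only marked cells. If $i\in T_0$ and $\pi(i)\notin T_0$, it contains $i$ with probability at least $\epsilon(\frac23-3\,\mathrm{err}_i)$. By (17) and (23),
$$\#\{i\in T_0:\pi(i)\notin T_0\}=O(N/K)\quad\text{for every tight }T_0.\tag{24}$$
Taking $T_0=T(\Omega\setminus B')$ and using (21), we get
$$|\pi^{-1}(B')|\le2|B'|+O(N/K)\quad\text{for all }B'.\tag{25}$$

Now let $B=\Omega_{2/3}$, $B^*=\{i\in B:\pi(i)\in B\}$, and $B'=B^*\triangle T(B)$. By (23), $\mathbb E|B'|=O(N/K)$. Suppose $i\in B^*$ and $\pi(i)\notin B^*$. Then $i\in B'$, or $\pi(i)\in B'$, or $i$ is counted in (24) for $T_0=T(B)$. By (24) and (25), the expected number of such cells is $O(N/K)$.

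If $\pi(\pi(i))\ne i$, then $i,\pi(i),\pi(\pi(i))$ are distinct, and $i$ is such a cell with probability $4/27$. Hence $\pi(\pi(i))=i$ for all but $O(N/K)$ cells. We call the resulting disjoint sets $\{i,\pi(i)\}$ *pairs*.

**Step 6: Few unions of pairs can be overloaded.** Put $\gamma=\min\{1/(8c),1/(4L)\}$. Let $\mathcal Q$ be a family of disjoint sets, each a union of pairs with at most $d$ cells. Suppose each $Q\in\mathcal Q$ is declared *active* on an event determined by $\mathsf y$. Suppose these events are independent, each has probability $\epsilon$, and an active $Q$ has $\mathsf y[Q]\ge z(Q)+\gamma$. We claim that
$$|\mathcal Q|=O(N/K).\tag{26}$$

Treat each cell outside $\bigcup\mathcal Q$ as a one-cell block that is never active. Build $j=3^d$ sets $B_l$, independently over blocks. An active block is put in every $B_l$. For an inactive block $Q$, give $B_l\cap Q$ the conditional law that makes its unconditional law that of $Q_{2/3}$. This law exists because $\epsilon\le(2/3)^d$, and it gives the empty set probability at least $1/j$. We can therefore couple the $j$ sets so that at least one of them misses $Q$.

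Each $B_l$ is distributed as $\Omega_{2/3}$, and $T=\bigcap_lT(B_l)$ lies in the union of the active blocks. Given that $Q$ is active, $B_l$ is distributed as $\Omega_{2/3}$ conditioned on containing $Q$. Since $\pi(i)\in Q$ for $i\in Q$,
$$\Pr[i\notin T(B_l)\mid Q\text{ active}]\le(3/2)^d\,\mathrm{err}_i.$$
By (23), the expected number of active blocks not contained in $T$ is $O(\epsilon N/K)$. Moreover,
$$\mathsf y[T]-z(T)\ge\gamma\,\#\{Q\text{ active}\}-(\gamma+d)\,\#\{Q\text{ active},\ Q\not\subseteq T\}.$$
Taking expectations and using (16) proves (26).

**Step 7: The wiring.** Apply (26) to the pairs whose weights sum to less than 1. Declare such a pair $Q$ active when one designated cell is marked. Then $\mathsf y[Q]-z(Q)\ge1/(4c)-2\eta\ge\gamma$. So there are $O(N/K)$ such pairs.

Since $\sum_i(\omega_i-\frac12)=0$ and only $O(N/K)$ cells are unpaired, there are also only $O(N/K)$ pairs whose weights sum to more than 1. Every remaining pair joins a tail and a head of the same color. Extend these partial permutations to a wiring by adding $O(N/K)$ edges.

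Patterns are connected, so a copy is determined by its pattern and the image of one specified vertex. Each site therefore lies in $O(1)$ copies, and only $O(N/K)$ copies use an added edge. Among the other copies, choose a maximal family with disjoint sites. It contains at least a constant fraction of them.

For a copy in this family, let $Q$ be the set of cells of its edges. Declare $Q$ active if each site of the copy selects the corresponding pattern vertex. These events are independent and have probability $p^L=\epsilon$. By (10), an active $Q$ has
$$\mathsf y[Q]\ge\frac{|Q|}2+\frac1{2L}\ge z(Q)+\gamma.$$
By (26), the family has $O(N/K)$ members. Since $N=dn$, the lemma follows. ∎

### F. Completion of the Proof

Compute $\mathcal H$ and $\lambda$ from Lemma 2. Choose $K$ so large that Lemma 4 gives fewer than $\lambda n$ copies and Lemma 3 gives $\operatorname{gain}(h)\ge(1-\frac1{4k})\eta N$. Choose
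$$m\ge\frac{4k(D+12)}{q^2\eta^2}$$
such that $m$ times each probe length is an integer. The resulting source has rational probabilities. Put
$$R_{\rm s}^*=\Lambda+\big(1-\tfrac1{4k}\big)\eta dm-2d,\qquad R_{\rm w}^*=(b+1)dm,$$
and compute a rational $R_\ell^*$ between $I(X;Z)+4d$ and $I(X;Z)+5d$. We have $R_{\rm s}^*\ge0$ because $\Lambda\ge dm$.

If $\mathsf M$ halts, Lemmas 2, 3, and 1(b) show that $(R_{\rm s}^*,R_\ell^*,R_{\rm w}^*,0)$ lies in both regions.

Conversely, suppose either region contains a tuple with $R_{\rm s}\ge R_{\rm s}^*-D$ and $R_\ell\le R_\ell^*+D$. Lemma 1(a) gives a profile with
$$\mathbb E\operatorname{gain}(h)\ge\big(1-\tfrac1{4k}\big)\eta N-\frac{(D+5)N}m,\qquad \mathbb E\operatorname{leak}(h)\le\frac{(D+10)N}m.$$
Every realization of $h$ is nondecreasing and has $h(\emptyset)=0$. Let $\xi\ge0$ be the least number for which it satisfies (11).

Fix $T,T'$ and a value of $U$, and let $\mu$ be the conditional law of $E^n$. Summing over the support of $E_{T\cup T'}$, we have
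$$\mathbb E\,2^{m[h(T\cup T')+h(T\cap T')-h(T)-h(T')]}=\sum\frac{\mu(e_T)\mu(e_{T'})}{\mu(e_{T\cap T'})}\le1.$$
Hence $\mathbb E2^{m\xi}\le4^N$, and $\mathbb E\xi\le2N/m$ by Jensen's inequality.

By Markov's inequality, the event $\operatorname{leak}(h)+\xi>q^2\eta N$ has probability at most $(D+12)/(mq^2\eta)\le\eta/(4k)$. We always have $\operatorname{gain}(h)\le N$, so this event contributes at most $\eta N/(4k)$ to the expected gain. Also $(D+5)/m\le\eta/(4k)$. Some realization outside the event therefore has $\operatorname{gain}(h)\ge(1-1/k)\eta N$.

Lemma 4 now gives a wiring with fewer than $\lambda n$ copies. By Lemma 2, $\mathsf M$ halts. This proves Theorem 1. ∎

## VII. Proof of Theorem 2

Consider a code satisfying (1), put $M=(W,S)$, and fix $\theta\in[0,1]$. Independently for each $i$, let $\bar X_i$ equal $X_i$ with probability $\theta$ and be an erasure otherwise. Let $Q$ be independent and uniform on $[n]$. Define
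$$U=(Q,W,Z^{Q-1},Y_{Q+1}^n),\qquad V=(U,S,\bar X^{Q-1}),$$
and let $X,\widetilde X,A,Y,Z$ be the symbols at time $Q$.

Given $(\widetilde X^n,M)$, the triples $(X_i,Y_i,Z_i)$ are independent, with laws that depend only on $(\widetilde X_i,A_i)$. Thus the joint distribution has the form (2). Moreover, $A$ is a function of $U$.

*Secret-key and Privacy-leakage Rates:* We have
$$
\begin{aligned}
&(1-\theta)H(S)-\theta I(X^n;W,Z^n)\\
&\overset{(a)}{\le}H(S)-\theta I(X^n;M,Z^n)\\
&\overset{(b)}{\le}H(Y^n|W)-H(Z^n|W)+H(Z^n|M)+\theta H(X^n|M,Z^n)-H(Y^n|M)-n\theta H(X)+n\,o(1)\\
&\overset{(c)}{\le}\big[H(Y^n|W)-H(Z^n|W)\big]+\big[H(Z^n,\bar X^n|M)-H(Y^n|M)\big]-nH_b(\theta)-n\theta H(X)+n\,o(1)\\
&\overset{(d)}{=}n\big[R_{\rm k}-\theta I(X;A,V,Z)+o(1)\big],
\end{aligned}
$$
where $H_b$ is the binary entropy function and

- $(a)$ uses $I(X^n;S|W,Z^n)\le H(S)$;
- $(b)$ follows from (4);
- $(c)$ holds because, by the chain rule, the unerased coordinates carry on average at least a fraction $\theta$ of $H(X^n|M,Z^n)$;
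- $(d)$ applies (5) to each bracket and uses $H(\bar X_Q|V,Z)=H_b(\theta)+\theta H(X|V,Z)$.

Therefore
$$(1-\theta)R_{\rm s}-\theta R_\ell\le R_{\rm k}-\theta I(X;A,V,Z)+o(1)=(1-\theta)R_{\rm k}-\theta R_{\ell,2}+o(1).\tag{27}$$

*Storage Rate and Cost:* We have
$$
\begin{aligned}
\log|\mathcal W|&\ge I(W;S,\widetilde X^n)\\
&=H(S,\widetilde X^n)-I(Y^n;S,\widetilde X^n|W)-H(S,\widetilde X^n|W,Y^n)\\
&\overset{(a)}{\ge}H(S,\widetilde X^n)-nI(\widetilde X;Y|A)-\sum_iH(\widetilde X_i|M,Y^n,\widetilde X^{i-1})-n\,o(1)\\
&\overset{(b)}{\ge}H(S|\widetilde X^n)+n\big[H(\widetilde X)-I(\widetilde X;Y|A)-H(\widetilde X|V,Y)-o(1)\big].
\end{aligned}
$$
Here $(a)$ uses memorylessness, Fano's inequality, and the fact that $W$ determines $A^n$. Step $(b)$ uses the Markov chain $(Z^{i-1},\bar X^{i-1})-(M,Y^n,\widetilde X^{i-1})-\widetilde X_i$. The last bracket equals $R_{\rm h}-o(1)$, and $H(S|\widetilde X^n)=H(S)$ in the CS model. Hence
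$$R_{\rm w}-\chi R_{\rm s}\ge R_{\rm h}-o(1),\qquad C\ge\mathbb E\,\Gamma(A)-o(1).\tag{28}$$
If $R_{\rm k}<0$, replacing $V$ by $U$ preserves (27) and (28). We may thus assume $R_{\rm k}\ge0$.

*Supporting Hyperplanes:* Let $\mathcal O$ be the closure of the union in (6), with the condition $R_{\rm s}\ge0$ replaced by $R_{\rm k}\ge0$. Adding a time-sharing variable to $U$ and $V$ averages $R_{\rm k}$, $R_{\ell,2}$, and the cost, and makes $R_{\rm h}$ at most its average. So $\mathcal O$ is convex.

To prove that an achievable tuple lies in $\mathcal O$, it now suffices to show that $c_1R_{\rm s}-c_2R_\ell-c_3R_{\rm w}-c_4C$ is at most its supremum over $\mathcal O$, for all $c_1,\dots,c_4\ge0$. Write this quantity as
$$(c_1-\chi c_3)R_{\rm s}-c_2R_\ell-c_3(R_{\rm w}-\chi R_{\rm s})-c_4C.$$

If $c_1\ge\chi c_3$, choose $\theta$ so that $(c_1-\chi c_3,c_2)$ is a nonnegative multiple of $(1-\theta,\theta)$. By (27) and (28), the quantity exceeds its value at $(R_{\rm k},R_{\ell,2},R_{\rm h}+\chi R_{\rm k},\mathbb E\,\Gamma(A))\in\mathcal O$ by at most $o(1)$.

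If $c_1<\chi c_3$, drop the first term. Use (28), $R_{\rm h}\ge I(\widetilde X;A)$, and $I(X^n;W,Z^n)\ge nI(X;A,Z)$. The quantity then exceeds its value at the point of $\mathcal O$ given by constant $U$ and $V$ by at most $o(1)$.

Letting $\delta\to0$ shows that the tuple lies in $\mathcal O$. Since $R_{\rm s}\ge0$, it lies in the closure of the union in (6). ∎

## VIII. Conclusion

We showed that the key-leakage-storage-cost regions for hidden identifiers with correlated noise cannot be approximated by any algorithm that handles all finite alphabets. This holds for the GS and CS models, without actions and without a storage constraint. Additional auxiliary variables with computable cardinality bounds therefore cannot produce a general formula that can be evaluated. We also gave explicit sources for which the known inner bound loses an unbounded number of key bits, and a single-letter outer bound for all channels.

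Our sources have very large alphabets. We have not determined whether the regions are uncomputable on some fixed alphabets, or whether the inner bound (3) is tight when all alphabets are binary.
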